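# Born Rule and Dimension from Logics with Enough Room

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several large classes of projection logics we prove

$$\text{Probability}=\text{Born Rule}+\text{Dimension}.$$

The equation says that a bounded, finitely additive measure is a sum of two terms. The first is a difference of two measures $p\mapsto\|\pi(p)\xi\|^2$, on Hilbert spaces built from the coordinate ring. The second is a signed measure that gives equal weight to equivalent projections.

1. Over any ring with involution containing $\mathbb Q$, a state obeys the Born rule iff it extends to a bounded non-negative measure on the projection matrices of all sizes.
2. If moreover sums of hermitian squares are hermitian squares, as in every C\*-algebra, the equation holds for each measure that extends to $11\times11$ matrices.
3. It holds for all measures on unital simple infinite-dimensional C\*-algebras of real rank zero, and on AW\*-algebras with no type I summand.
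4. It holds for all measures on homogeneous Birkhoff–von Neumann logics of rank at least 6, over any division ring. Among these logics, Coecke's entropic geometry exhausts the states only for real, complex and quaternionic Hilbert space.

## 1 Introduction

Birkhoff and von Neumann [5] found that their quantum logics take coordinates in an arbitrary division ring with involution. Gleason [18] determined the probability measures when the logic is that of a Hilbert space of dimension at least 3. Christensen [13], Yeadon [24], and Bunce and Wright [9] extended his theorem to von Neumann algebras with no type $\mathrm I_2$ summand. In these results a Hilbert space is given at the outset.

Coecke [15] proposes that probability is generated by logic. He compares two constructors: $\mathrm{Val}[-]$, which gives all probability measures on a logic, and $\mathrm{EntGeom}[-]$, which gives its weighted chains of properties. They agree on a Hilbert lattice because of Gleason's theorem. To test the proposal one must compute $\mathrm{Val}$ when no Hilbert space is given. We prove:

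1. Probability with an infinite ancilla = Born Rule, over every ring with involution containing $\mathbb Q$ (Theorem 5.1).
2. Probability with an 11-level ancilla = Born Rule + Dimension, when the ring is also Pythagorean (Theorem 5.2).
3. Probability = Born Rule + Dimension, for unital divisible C\*-algebras of real rank zero (Theorem 6.2), and for homogeneous Birkhoff–von Neumann logics of rank at least 6 (Theorem 7.1).

The third statement gives Gleason's theorem for the Cuntz algebras and the irrational rotation algebras. For AW\*-algebras of type $\mathrm{II}_1$, the Mackey–Gleason problem contains Kaplansky's question whether the dimension function is linear. Corollary 6.3 shows that dimension is the only obstruction. Theorem 7.3 gives a converse to Coecke's construction of quantum states.

The closest earlier results beyond von Neumann algebras are the following. Hamhalter [21] treats homogeneous AW\*-algebras of type I. Aarnes [1] raised the related quasi-linearity problem for C\*-algebras, which Bunce and Wright [10] settle under a weak continuity hypothesis. Hrushovski and Pitowsky [22] transfer Gleason's theorem to real closed fields. The theorems of Busch [11] and of Caves, Fuchs, Manne and Renes [12] assume additivity on all effects. We assume additivity on orthogonal projections only, and no continuity.

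The ancilla hypothesis has precedents for quasitraces [6] and for the qubit [17]. We also use Naimark dilation, orthogonal additivity in the sense of [19], and Christensen's device of moving to a corner where the measure is small. The main step is an exchange identity valid over any ring. It implies that a measure changes by a linear term under each reflection. In the finite settings, a fixed point theorem of Bader, Gelander and Monod [3] then assembles these terms.

## 2 Preliminaries

A *ring* is a unital $\mathbb Q$-algebra $D$ with an involution. For $1\le n\le\infty$, let $D^n$ and $M_n(D)$ be the columns and matrices with finitely many non-zero entries. Scalars act on the right, and $e_1,e_2,\dots$ is the standard basis. We write $x\perp y$ for $x^*y=0$ and call $x^*x\in D$ the *length* of $x$. A *unit vector* has length $1$.

The *logic* $\mathsf P_n(D)$ is the set of projections $p=p^*=p^2$ in $M_n(D)$. Here $p\le q$ means $pq=p$, and $p\perp q$ means $pq=0$. We write $p\sim q$ if $p=w^*w$ and $q=ww^*$ for some $w$. Replacing $w$ by $wp$, we may assume $w=qwp$. Smaller matrices sit in the upper left corner of larger ones, and $\mathsf P(D):=\mathsf P_1(D)$.

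**Definition 2.1.** A *measure* is a bounded map $\mu:\mathsf P_n(D)\to\mathbb R$ with $\mu(p+q)=\mu(p)+\mu(q)$ whenever $p\perp q$. We put $\|\mu\|=\sup|\mu|$. For finite $n$, a *state* is a non-negative measure with $\mu(1)=1$. A *dimension function* is a measure that takes equal values on equivalent projections.

Let $\Sigma$ be the set of finite sums $\sum d_i^*d_i$. It contains the non-negative rationals. Call $D$ *Pythagorean* if each element of $\Sigma$ has the form $c^*c$. Write $h\preceq k$ for $k-h\in\Sigma$, and set
$$\|d\|=\inf\{t\in\mathbb Q_{>0}\mid d^*d\preceq t^2\},\qquad D_b=\{d\in D\mid \|d\|<\infty\}.$$

**Theorem 2.2** (see [14]). *$D_b$ is a subring closed under the involution, $\|\cdot\|$ is a seminorm on it, and the separated completion $\mathcal A_{\mathbb R}$ is a real C\*-algebra.*

If $-1\in\Sigma$ this algebra is zero. Let $\mathcal A$ be its complexification. For a C\*-algebra $D$ we have $D_b=D$, with its usual norm.

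A vector is *bounded* if its entries lie in $D_b$. Then $\|x\|:=\|x^*x\|^{1/2}$ is the norm of its image in the Hilbert module $\mathcal A^n$, so the triangle and Cauchy–Schwarz inequalities hold. The identity $2t(t-h)=(t-h)^2+(t^2-h^2)$ gives
$$h=h^*,\quad \|h\|<t\in\mathbb Q\quad\Longrightarrow\quad h\preceq t.\tag{1}$$
Call $x$ *short* if $x^*x\preceq1$. Short vectors are bounded, of norm at most $1$. By (1), vectors of norm less than $1$ are short. The columns of a projection $p$ are short, since the lengths of $pe_j$ and $(1-p)e_j$ add up to $1$. Hence $\mathsf P_n(D)\subseteq M_n(D_b)$.

**Definition 2.3.** A *Born measure* is a map $p\mapsto\|\pi(p)\xi\|^2$, where $\pi$ is a \*-homomorphism from $M_n(D_b)$ to the bounded operators on a Hilbert space and $\xi$ is a vector in that space. A *signed Born measure* is a difference of two Born measures.

For finite $n$, every bounded hermitian functional on $M_n(\mathcal A)$ gives a signed Born measure, by the Jordan decomposition and the GNS construction.

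A *form* is an additive map $\lambda:M_n(D_b)\to\mathbb R$ such that, for some constant $C$,
$$\lambda(T^*)=\lambda(T),\qquad|\lambda(e_ide_j^*)|\le C\|d\|.$$
For finite $n$, a form extends uniquely to a hermitian functional on $M_n(\mathcal A)$, of norm at most $2n^2C$.

**Theorem 2.4** ([3, Theorem A]). *Let $B$ be a non-empty bounded subset of the predual of a von Neumann algebra, for instance the dual of a C\*-algebra. Some point $\phi$ is fixed by every affine isometry that maps $B$ onto itself. It can be chosen to minimize $\sup_{\lambda\in B}\|\phi-\lambda\|$.*

## 3 Symmetries and exchange

In this section and the next, $\mu$ is a measure on $\mathsf P_n(D)$ in one of three settings. Each comes with submodules $X_0\subseteq\dots\subseteq X_8$.

- **(A)** $D$ is arbitrary, $n=\infty$, and $X_j=D^\infty$.
- **(B)** $D$ is Pythagorean, $n=11$, and $X_j=D^{3+j}$.
- **(C)** $D$ is a Pythagorean division ring, non-zero vectors have non-zero length, $6\le n<\infty$, and $X_j=D^n$.

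All three have *room* in the following sense.

> **(R)** Given $j<8$, $h\in\Sigma$ and five vectors of $X_j$, some vector of $X_{j+1}$ has length $h$ and is orthogonal to all five.

In (A) and (B), take unused coordinates. In (C), take a non-zero vector orthogonal to the five and rescale it.

For a unit vector $x$ put $f(x)=\mu(xx^*)$. If $a\perp w$ and $a+w$ is a unit vector, put
$$g(a,w)=f(a+w)+f(a-w).$$

**Lemma 3.1 (Exchange).** *Let $a,a'$ have length $h$ and let $w,w'$ have length $1-h$. If the four vectors are mutually orthogonal, then*
$$g(a,w)+g(a',w')=g(a,w')+g(a',w).\tag{2}$$

**Proof.** For $y$ of length $2$ put $F(y)=\mu(yy^*/2)$. If $x,x'$ are orthonormal, then
$$xx^*+x'x'^*=\tfrac12(x+x')(x+x')^*+\tfrac12(x-x')(x-x')^*,$$
and both sides are sums of orthogonal projections. So $f(x)+f(x')=F(x+x')+F(x-x')$. Apply this to $x=a+\epsilon w$ and $x'=a'+\epsilon w'$. The left side of (2) becomes
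$$\sum_{\epsilon=\pm1}\Bigl[F\bigl(a+a'+\epsilon(w+w')\bigr)+F\bigl(a-a'+\epsilon(w-w')\bigr)\Bigr],$$
which is symmetric in $w$ and $w'$. □

**Lemma 3.2.** *For vectors in $X_6$ with these lengths, (2) holds as soon as $a$ and $a'$ are orthogonal to $w$ and $w'$.*

**Proof.** By (R), choose $c\in X_7$ of length $h$ orthogonal to the four vectors. Then choose $z\in X_8$ of length $1-h$ orthogonal to all five. For $x\in\{a,a'\}$ and $y\in\{w,w'\}$, Lemma 3.1 gives
$$g(x,y)=g(x,z)+g(c,y)-g(c,z).$$
Substitution gives (2). □

Let $x\perp y$ in $X_5$, with $x+y$ short. A *filler* for $(x,y)$ is a vector $z\in X_6$, orthogonal to both, such that $x+y+z$ is a unit vector. Fillers exist by (R). Set
$$b(x,y)=\tfrac12\bigl[g(x+y,z)-g(x-y,z)\bigr].$$
By Lemma 3.2 this does not depend on the filler. The function $b$ is symmetric, odd in each variable, and bounded by $2\|\mu\|$. If $x+y$ is a unit vector, then $0$ is a filler, so
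$$b(x,y)=f(x+y)-f(x-y).\tag{3}$$

**Lemma 3.3.** *The identity $b(x+x',y)=b(x,y)+b(x',y)$ holds in each of these cases:*

1. *$x,x',y\in X_5$ are mutually orthogonal and their sum is short;*
2. *$x,x',y\in X_4$ have norm less than $1/4$, and $x,x'\perp y$.*

**Proof.** 1. Choose $z\in X_6$ orthogonal to $x,x',y$ and completing their sum to a unit vector. Then
$$b(x+x',y)+b(x-x',y)=\tfrac12\sum_{\delta,\epsilon,\eta=\pm1}\delta\,f(x+\epsilon x'+\delta y+\eta z)=2b(x,y),$$
because $x'+z$ and $x'-z$ are both fillers for $(x,y)$. Interchange $x$ and $x'$, add the two identities, and use oddness.

2\. Choose a unit vector $v\in X_5$ orthogonal to $x,x',y$. Put $u=v/4$ and $u'=-4v(x^*x')$. Both have norm at most $1/4$, and $x+u\perp x'+u'$. Every sum of vectors that occurs below has squared norm at most $\frac14+\frac14+\frac1{16}$, so it is short. Expanding $b(x+x'+u+u',y)$ in two ways by part 1 gives
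$$b(x+x',y)+b(u+u',y)=b(x,y)+b(u,y)+b(x',y)+b(u',y).$$
Replace $v$ by $-v$ and add. The terms containing $u$ or $u'$ cancel. □

For bounded $x\perp y$ in $X_4$, define
$$\beta(x,y)=N^2\,b(x/N,y/N)$$
with $N$ a large integer. By Lemma 3.3 this is independent of $N$ and additive in each variable, hence $\mathbb Q$-linear in each. It agrees with $b$ on vectors of norm less than $1/4$. Rescaling gives
$$|\beta(x,y)|\le32\|\mu\|\,\|x\|\,\|y\|.\tag{4}$$

**Lemma 3.4.** *If $x\perp y$ in $X_2$ and $x+y$ is short, then $b(x,y)=\beta(x,y)$.*

**Proof.** Choose $x',y'\in X_4$ with the same lengths as $x,y$, so that the four vectors are mutually orthogonal. For $s,t\in\mathbb Q$, the vector $u=sx+tx'$ is the sum of the two orthogonal vectors $\frac12\bigl(u\pm(sx'-tx)\bigr)$. Each has half the length of $u$ and is again a rational combination of $x,x'$. The same holds for $y,y'$.

Halve five times. Lemma 3.3(1) gives $b(x,y)=\sum_{i,j}b(x_i,y_j)$, where $\sum x_i=x$, $\sum y_j=y$, and all pieces have norm less than $1/4$. This sum is $\beta(x,y)$. □

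## 4 Coordinates

So far only rational scalars pass through $\beta$. We now move the scalars of $D_b$ from one variable to the other.

**Lemma 4.1.** *For bounded $x\perp y$ in $X_0$ and $s,t\in D_b$,*
$$\beta(xs,yt)=\beta(xst^*,y).$$

**Proof.** We first prove the identity for an orthonormal pair $u,v\in X_2$. We may assume $\|s\|,\|t\|<1/2$. By (1) there are rows $c,c'$ over $D$ such that the rows
$$\sigma=(s,\ -2st^*,\ c,\ 0),\qquad\theta=(t,\ \tfrac12,\ 0,\ c')$$
satisfy $\sigma\sigma^*=\theta\theta^*=1$. Also $\sigma\theta^*=0$. Let $m$ be their number of entries. In (B) and (C) we take $m=4$. Then $q=1-\sigma^*\sigma-\theta^*\theta$ is a projection in $M_m(D)$, and $\sigma q=\theta q=0$.

Let $V$ have as columns $m$ orthonormal vectors of $X_6$, all orthogonal to $u,v$. In (B) and (C) they come from four uses of (R), and in (A) from unused coordinates. For signs $\epsilon,\eta$ put
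$$W=u\sigma+\epsilon\,v\theta+\eta\,Vq.$$
Then $W^*W=1$ and $WW^*=uu^*+vv^*+VqV^*$. So the columns of $W$ are orthonormal, and $\sum_jf(We_j)=\mu(WW^*)$ does not depend on the signs.

Since $Vqe_j$ is a filler for $(u\sigma_j,v\theta_j)$, it follows that $\sum_jb(u\sigma_j,v\theta_j)=0$. The terms with $j\ge3$ vanish, as one of their arguments is $0$. By Lemma 3.4 the first two give $\beta(us,vt)=\beta(ust^*,v)$.

In general, rescale $x,y$ to be short. Choose $z\in X_1$ and $z'\in X_2$ so that $x,y,z,z'$ are mutually orthogonal and $x+z$, $y+z'$ are unit vectors. Add the four identities for $u=x\pm z$ and $v=y\pm z'$. □

**Proposition 4.2 (Reflections).** *Let $E$ be a projection matrix on $X_0$ and let $r=1-2E$. There is a form $\lambda$ on the matrices on $X_0$, with constant $C=32\|\mu\|$, such that*
$$f(x)-f(rx)=\lambda(xx^*)$$
*for all unit vectors $x\in X_0$. Moreover, $\lambda(xy^*)=0$ for bounded $x,y$ with $Ex=Ey=0$.*

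**Proof.** Define the finite sum $\lambda_0(T)=\sum_j\beta\bigl((1-E)Te_j,\,Ee_j\bigr)$. By Lemma 4.1,
$$\lambda_0(xy^*)=\sum_j\beta\bigl((1-E)x,\,Ee_jy_j\bigr)=\beta\bigl((1-E)x,\,Ey\bigr).$$
For a unit vector $x=y$ this equals $f(x)-f(rx)$, by (3) and Lemma 3.4. Take $\lambda(T)=\frac12\bigl(\lambda_0(T)+\lambda_0(T^*)\bigr)$. The bound follows from (4). □

In (B) and (C), write $X_0=D^{m+1}$ and $e=e_{m+1}$, so that $m\ge2$. Let $G$ be the group generated by the reflections $1-2E$ with $E\in\mathsf P_m(D)$. It fixes $e$.

**Proposition 4.3.** *In (B) and (C) there is a hermitian functional $\phi$ on $M_{m+1}(\mathcal A)$ such that $f(x)-\phi(xx^*)$ is $G$-invariant on the unit vectors of $X_0$. It satisfies $\|\phi\|\le K_m\|\mu\|$, where $K_m$ depends only on $m$.*

**Proof.** Let $Z$ be the space of forms that vanish on $eD_be^*$. For $\lambda\in Z$, let $S$ be the supremum of $|\lambda(xx^*)|$ over unit vectors $x\in X_0$. We claim that $\lambda$ has constant $C=2S$.

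If $a\in D^m$ is short, choose $c$ so that $a\pm ec$ are unit vectors. Averaging over the sign gives $|\lambda(aa^*)|\le S$. Now let $\|d\|<1/2$ and $i,j\le m$. Taking $a=e_id\pm e_j/2$ and subtracting gives $|\lambda(e_ide_j^*)|\le S$. Next take $j\ne i$ and unit vectors $x=e/2+\epsilon e_id+\eta e_jc$. Then
$$\sum_{\epsilon,\eta=\pm1}\epsilon\,\lambda(xx^*)=4\lambda(e_ide^*),$$
so $|\lambda(e_ide^*)|\le S$. This proves the claim. In particular, an element of $Z$ is determined by its values on the $xx^*$.

For $\gamma\in G$ put $\lambda^\gamma(T)=\lambda(\gamma T\gamma^*)$. This operation preserves $Z$. By Proposition 4.2 and induction on word length, each $\gamma\in G$ has a form $\lambda_\gamma\in Z$ with $f(x)-f(\gamma x)=\lambda_\gamma(xx^*)$. Uniqueness gives
$$\lambda_{\gamma\delta}=\lambda_\delta+(\lambda_\gamma)^\delta.$$
By the claim, $B=\{\lambda_\gamma\mid\gamma\in G\}$ lies in a ball of radius $K_m\|\mu\|$ about $0$ in $M_{m+1}(\mathcal A)^*$. It also contains $0$.

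The affine isometries $\phi\mapsto\phi^\delta+\lambda_\delta$ permute $B$. Theorem 2.4 gives $\phi$ with $\|\phi\|\le K_m\|\mu\|$ and $\phi-\phi^\delta=\lambda_\delta$ for all $\delta\in G$. Its hermitian part has the required properties. □

## 5 Ancillas

Passing from $D$ to $M_n(D)$ adds an $n$-level ancilla to the system.

**Theorem 5.1 (Infinite ancilla).** *Let $D$ be any ring. Every non-negative measure on $\mathsf P_\infty(D)$ is a Born measure. A state on $\mathsf P(D)$ is a Born measure iff it extends to a non-negative measure on $\mathsf P_\infty(D)$.*

**Proof.** We are in setting (A). Since $\mu$ is bounded, it tends to $0$ along every orthogonal sequence of projections.

Fix $m$ and cut the coordinates into blocks $0,1,2,\dots$ of size $m$. Let $S_k$ embed $D^m$ as block $k$. For even $k\ge2$, let $r_k$ exchange blocks $0$ and $k$. This is the reflection for $E=\frac12(S_0-S_k)(S_0-S_k)^*$. Let $\lambda_k$ be its form from Proposition 4.2. These forms share a constant, so along a free ultrafilter they converge pointwise to a form $\phi_m$ on $M_m(D_b)$.

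Let $p\in\mathsf P_m(D)$. The columns of $S_0p+S_1(1-p)$ are orthonormal, and their projections add up to $p+S_1(1-p)S_1^*$. The form $\lambda_k$ vanishes on block $1$. Summing Proposition 4.2 over the columns therefore gives
$$\mu(p)-\mu(S_kpS_k^*)=\lambda_k(p).$$
Hence $\phi_m(p)=\mu(p)$.

Let $a\in D^m$ be short. Choose vectors $z_k$ of length $1-a^*a$, with pairwise disjoint supports in the odd blocks. Proposition 4.2, applied to $a\pm z_k$, gives
$$2\lambda_k(aa^*)=g(a,z_k)-g(S_ka,z_k).$$
The first term is non-negative and the second tends to $0$. So $\phi_m(aa^*)\ge0$. Each $TT^*$ with $T\in M_m(D_b)$ is a positive rational combination of such $aa^*$. Thus $\phi_m$ is a positive functional on $M_m(\mathcal A)$, of norm $\mu(1_m)\le\|\mu\|$.

An ultrafilter limit over $m$ gives a bounded positive functional on $\bigcup_mM_m(\mathcal A)$ that agrees with $\mu$. The GNS construction makes $\mu$ a Born measure, and so is its restriction to $\mathsf P(D)$. Conversely, a Born measure on $\mathsf P(D)$ extends by $p\mapsto\langle\xi,\pi(p_{11})\xi\rangle$. □

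**Theorem 5.2 (Finite ancilla).** *Let $D$ be Pythagorean and let $\mu$ be a measure on $\mathsf P_{11}(D)$. On $\mathsf P(D)$ we have $\mu=\phi+\tau$, where $\tau$ is a dimension function and $\phi$ is a hermitian functional on $\mathcal A$. Moreover $\|\phi\|\le K\|\mu\|$ for an absolute constant $K$.*

**Proof.** We are in setting (B), with $m=2$. Take $\phi$ from Proposition 4.3 and put $\tau=\mu-\phi$. Let $p=w^*w$ and $q=ww^*$ in $\mathsf P(D)$, with $w=qwp$. The matrices
$$\begin{pmatrix}1-q&w\\w^*&1-p\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
are self-adjoint with square $1$, so they define elements of $G$. Applied in turn, they send the unit vector $e_1w+e_3(1-p)$ to $e_1p+e_3(1-p)$. The projections of these two vectors are $\operatorname{diag}(q,0,1-p)$ and $\operatorname{diag}(p,0,1-p)$. Hence $\tau(q)=\tau(p)$. □

When $D$ is a complex C\*-algebra, $\phi$ is real-linear on its self-adjoint part. We may then regard $\phi$ as a hermitian functional on $D$ itself.

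**Remark 5.3.** The term $\tau$ is needed. For $D=\mathbb C$ with the identity involution, all Born measures vanish, while rank is a measure on $\mathsf P_{11}(D)$.

Some room is needed too, however large the matrices are. Let $p\in M_{2k}(C(S^{2k}))$ define a complex vector bundle of rank $k$ with $c_k\neq0$. By the Whitney product formula, neither $p$ nor $1-p$ has a proper non-zero subprojection. Start from the normalized rank. Assign arbitrary values in $[0,1]$ to the unitary conjugates of $p$, and complementary values to their complements. Every such choice is a state. A choice that is discontinuous on this orbit is not of the form $\phi+\tau$.

## 6 Operator algebras

In this section $A$ is a unital complex C\*-algebra of real rank zero: its self-adjoint elements are limits of ones with finite spectrum. We use three standard facts.

- Corners $pAp$ again have real rank zero [8].
- Equivalence classes of projections have Riesz refinement: two finite decompositions of a class have a common refinement [25, 2]. In particular, if $p$ is subequivalent to an orthogonal sum $\sum q_i$, then $p=\sum p_i$ with $p_i$ subequivalent to $q_i$.
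- For $k\ge0$ and $0\le s<t$, some projection of $A$ lies between the spectral projections $\chi_{[0,s]}(k)$ and $\chi_{[0,t)}(k)$ [7].

Call $A$ *divisible* if, for every non-zero projection $p$ and every $N$, there is a unital \*-homomorphism $M_N(\mathbb C)\oplus M_{N+1}(\mathbb C)\to pAp$. Simple infinite-dimensional algebras of real rank zero are divisible [23]. An AW\*-algebra with no type I summand has real rank zero, and it is divisible because its projections can be halved repeatedly [4].

**Lemma 6.1.** *For projections $p,q\in A$, there are projections $p'$ arbitrarily close to $p$ such that $p',q,1$ generate a finite-dimensional algebra.*

**Proof.** Let $k=pqp$ and let $\varepsilon>0$ be small. Choose projections $r_0,r_1$ in $pAp$ with
$$\chi_{[0,\varepsilon]}(k)\le r_0\le\chi_{[0,2\varepsilon)}(k),\qquad\chi_{[1-\varepsilon,1]}(k)\le r_1\le\chi_{(1-2\varepsilon,1]}(k).$$
Put $r=p-r_0-r_1$ and $h=rqr$, so that $\varepsilon r\le h\le(1-\varepsilon)r$. The partial isometries
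$$v=qrh^{-1/2},\qquad v'=(1-q)r(r-h)^{-1/2}$$
have initial projection $r$, and $r=vh^{1/2}+v'(r-h)^{1/2}$.

We have $\|r_0q\|\le\sqrt{2\varepsilon}$ and $\|r_0v'\|=\|r_0kr(r-h)^{-1/2}\|\le2\sqrt\varepsilon$. So $r_0$ is within $O(\sqrt\varepsilon)$ of a projection $r_0'\le1-q-v'v'^*$. Symmetrically, $r_1$ is within $O(\sqrt\varepsilon)$ of a projection $r_1'\le q-vv^*$.

Approximate $h$ by $\tilde h\in rAr$ with finite spectrum in $[0,1]$, and put $w=v\tilde h^{1/2}+v'(r-\tilde h)^{1/2}$. Then $p'=r_0'+r_1'+ww^*$ is a projection close to $p$. The element $p'qp'=r_1'+w\tilde hw^*$ has finite spectrum, so the words in $p'$ and $q$ span a finite-dimensional space. □

**Theorem 6.2 (Decomposition of measures).** *Let $A$ be a unital divisible C\*-algebra of real rank zero. Every measure on $\mathsf P(A)$ is the sum of a bounded hermitian functional on $A$ and a dimension function.*

**Proof.** *Finite-dimensional subalgebras.* For self-adjoint $h=\sum t_ip_i$ with finite spectrum, put $\rho(h)=\sum t_i\mu(p_i)$. Apply divisibility to a minimal projection of each summand of a finite-dimensional C\*-subalgebra. This places the subalgebra inside a finite-dimensional one whose summands have size at least $3$. By Gleason's theorem, $\rho$ is linear on its self-adjoint part.

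*Continuity.* Call a projection $c$ *roomy* if it is one of 11 mutually orthogonal equivalent projections. Theorem 5.2 then applies to $cAc$. Projections at distance less than $1$ are equivalent, so
$$|\mu(p)-\mu(q)|\le K\|\mu\|\,\|p-q\|\qquad(p,q\le c,\ \|p-q\|<1).\tag{5}$$

Let $p_k\to p$. Then $p_k=u_kpu_k^*$ for large $k$, with unitaries $u_k\to1$. To prove $\mu(p_k)\to\mu(p)$, we may split $p$ by divisibility and assume that it is one of 22 orthogonal equivalent projections. Choose $v$ with $v^*v=p$ and $vv^*\perp p$, such that $c=p+vv^*$ is roomy. For small $\alpha>0$ put $x=p\cos\alpha+v\sin\alpha$. Then $xx^*\le c$ and $\|xx^*-p\|\le\sin\alpha$.

The rows $R_k=(u_kp,\ x)$ converge to $(p,\ x)$, whose Gram matrix is invertible in $M_2(pAp)$. So the projections $c_k=R_k(R_k^*R_k)^{-1}R_k^*$ exist for large $k$ and converge to $c$. They are eventually unitarily equivalent to $c$, hence roomy. They dominate both $p_k$ and $xx^*$. Two uses of (5) give
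$$\limsup_k|\mu(p_k)-\mu(p)|\le2K\|\mu\|\sin\alpha.$$
Thus every measure on $\mathsf P(A)$ is continuous.

*Reduction.* Take a unital \*-homomorphism $M_{33}(\mathbb C)\oplus M_{34}(\mathbb C)\to A$. Let $q_1,\dots,q_{67}$ be the images of the diagonal matrix units, and let $q$ be the sum of one from each summand. Choose $w_i$ with $w_iw_i^*=q_i$ and $w_i^*w_i\le q$. All projections $q\vee q_i\vee q_j$ are roomy.

Theorem 5.2 gives $\mu=\phi_q+\tau_q$ below $q$. Every projection of $A$ is an orthogonal sum of 67 projections subequivalent to $q$. By Riesz refinement, adding up the corresponding values of $\tau_q$ defines a dimension function on $\mathsf P(A)$ that extends $\tau_q$. Subtract it. Now $\mu$ is linear below $q$.

Below $c=q\vee q_i\vee q_j$, write $\mu=\phi_c+\tau_c$ by Theorem 5.2. Below $q$, the dimension function $\tau_c$ agrees with a bounded functional $\sigma$ on $qAq$. Projections span a dense subspace, so $\sigma$ is unitarily invariant, hence tracial. It extends to the tracial functional $a\mapsto\sum_l\sigma(w_l^*aw_l)$ on $A$. This functional agrees with $\tau_c$ on the projections below $c$ that are subequivalent to $q$. It therefore agrees with $\tau_c$ on all projections below $c$.

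So $\mu$ is linear below each $q_i+q_j$ with $i\ne j$. By density, the corresponding functionals agree on the corners $q_iAq_i$. Block by block they define one bounded hermitian functional on $A$. Subtract it. Now $\mu$ vanishes below each $q_i+q_j$.

*Vanishing.* By induction on the number of $q_i$, it suffices to prove the following. If $s_1,s_2,s_3$ are orthogonal projections and $\mu$ vanishes below the sum of any two, then it vanishes below $s=s_1+s_2+s_3$.

Let $p\le s$. By Lemma 6.1 and continuity, we may assume that $p,s_1,s$ generate a finite-dimensional algebra. Its self-adjoint part is spanned by projections below $s_1$, projections below $s_2+s_3$, and elements $v+v^*$. Here $v$ is a partial isometry with $v^*v\le s_1$ and $vv^*\le s_2+s_3$. It remains to prove $\rho(v+v^*)=0$.

This number depends continuously on $v$, since the relevant spectral projections are $\frac12\bigl(v^*v+vv^*\pm(v+v^*)\bigr)$. By Lemma 6.1, after multiplying $v$ by a unitary of the corner of $s_2+s_3$ close to the identity, we may assume that $vv^*,s_2,s_3$ generate a finite-dimensional algebra $F$. Then $F+Fv+v^*F+v^*Fv$ is a finite-dimensional C\*-algebra. Hence
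$$\rho(v+v^*)=\rho(s_2v+v^*s_2)+\rho(s_3v+v^*s_3)=0,$$
because the two elements on the right lie in the corners of $s_1+s_2$ and $s_1+s_3$. □

**Corollary 6.3.** *Let $A$ be as in Theorem 6.2.*

1. *If $A$ is properly infinite or exact, every measure on $\mathsf P(A)$ extends to a bounded linear functional.*
2. *If $A$ is an AW\*-algebra of type $\mathrm{II}_1$, with centre-valued dimension $\dim$, the measures are exactly the maps $\phi+\omega\circ\dim$. Here $\phi$ and $\omega$ are bounded hermitian functionals on $A$ and on its centre.*

**Proof.** Let $\tau$ be a dimension function.

1\. If $A$ is properly infinite, each projection has arbitrarily many orthogonal copies. Boundedness forces $\tau=0$.

In general, $\tau^+(p)=\sup_{q\le p}\tau(q)$ is a dimension function, by Riesz refinement. So $\tau$ is a difference of non-negative dimension functions. By refinement again, each of these defines a positive homomorphism on $K_0(A)$. For exact unital $A$, every state on $K_0(A)$ is induced by a trace [20].

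2\. The map $\dim$ is additive and has the central interval $[0,1]$ as its range. It identifies equivalence with equality and subequivalence with order [4, Chapter 6]. So $\tau=\omega\circ\dim$, with $\omega$ bounded and additive on that interval. Such an $\omega$ extends linearly. □

Part 1 covers all unital purely infinite simple C\*-algebras and the irrational rotation algebras, since these have real rank zero [8, 16]. By part 2, the linear measures on an AW\*-factor of type $\mathrm{II}_1$ have codimension at most one among all measures.

## 7 Probability from logic

A *Birkhoff–von Neumann logic* of rank $n\ge3$ is the subspace lattice of an $n$-dimensional vector space over a division ring, together with an orthocomplementation. The latter comes from an anisotropic hermitian form [5]. Call the logic *homogeneous* if the unitary group of this form is transitive on lines.

In that case, rescale the form and the involution so that some vector has length $1$. Every line then contains a unit vector. So there is an orthonormal basis, and a sum of non-zero hermitian squares is a non-zero hermitian square. In particular the characteristic is $0$. The logic is thus $\mathsf P_n(D)$, and for $n\ge6$ we are in setting (C).

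**Theorem 7.1 (Measures on homogeneous logics).** *Let $n\ge6$. Every measure on a homogeneous Birkhoff–von Neumann logic of rank $n$ has the form*
$$\mu(p)=\phi(p)+t\dim p,$$
*where $t\in\mathbb R$ and $\phi$ is a bounded hermitian functional on $M_n(\mathcal A)$.*

**Proof.** After subtracting the functional of Proposition 4.3, we may assume that $f$ is $G$-invariant. Here $e=e_n$.

Let $ed+a$ and $ed+a'$ be unit vectors with $a,a'\perp e$. Then $a$ and $a'$ have equal lengths, so both are zero or both are non-zero. If they are non-zero and orthogonal, the reflection along $(a-a')D$ belongs to $G$ and exchanges the two unit vectors. Otherwise we pass through a third vector of the same length, orthogonal to $a,a',e$. Hence $f(x)=F(e^*x)$ for some function $F$.

Apply Proposition 4.2 to the reflection that exchanges $e$ and $e_1$, and to unit vectors $ed\pm e_2c$. Averaging over the sign gives
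$$F(d)-F(0)=\lambda(edd^*e^*).$$
Subtract the form $T\mapsto\lambda(ee^*Tee^*)$. The remaining measure is constant on atoms, so it is a multiple of $\dim$. □

**Corollary 7.2.** *Suppose in addition that $\mathcal A_{\mathbb R}=\mathbb K$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, with its usual conjugation. Write $\bar p$ for the image of $p$ in $M_n(\mathbb K)$. Then the states are the maps $p\mapsto\operatorname{Re}\operatorname{tr}(\rho\bar p)$, each for a unique density matrix $\rho$ over $\mathbb K$.*

**Proof.** We have $\dim p=\operatorname{Re}\operatorname{tr}\bar p$, so Theorem 7.1 gives a hermitian matrix $\rho$. The images of the atoms are dense among the rank-one projections over $\mathbb K$. Hence $\rho$ is positive and unique. □

A point of Coecke's entropic geometry is a weighted chain of properties. For a Hilbert lattice it stands for a mixture of the states of total ignorance given those properties. We make the comparison with $\mathrm{Val}$ precise as follows. The entropic geometry *exhausts the states* if there are states $u_a$, one for each $a\ne0$, such that:

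- $u_a(p)=1$ iff $a\le p$;
- every state is a mixture of $u_{a_1},\dots,u_{a_k}$ for some chain $a_1<\dots<a_k$.

**Theorem 7.3 (Converse to the construction of quantum states).** *For a homogeneous Birkhoff–von Neumann logic of rank $n\ge6$, the entropic geometry exhausts the states iff the logic is that of $\mathbb R^n$, $\mathbb C^n$ or $\mathbb H^n$ with the standard inner product.*

**Proof.** For these three logics, let $u_a$ have density matrix $a/\dim a$. Corollary 7.2 and the spectral theorem give both conditions.

Conversely, assume the conditions. By anisotropy $-1\notin\Sigma$, so $\mathcal A\ne0$. Let $a=e_1e_1^*$. The conditions imply that $u_a$ is the only state with value $1$ at $a$. Every state $\omega$ of $\mathcal A$ gives such a state, namely $p\mapsto\omega(p_{11})$. So all $\omega$ agree on the elements $dd^*$ with $\|d\|<1$, and hence on all self-adjoint elements of $\mathcal A_{\mathbb R}$.

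These elements are therefore real scalars. It follows that every non-zero element of $\mathcal A_{\mathbb R}$ is invertible. By the Gelfand–Mazur theorem, $\mathcal A_{\mathbb R}=\mathbb K$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, and the involution is the usual conjugation.

The map $D_b\to\mathbb K$ is injective. Indeed, let $\|d\|=0$ and take a unit vector $x=e_1c+e_2d$. Then $u_a(xx^*)=1$, so $a\le xx^*$ and $d=0$.

Every $d\in D$ is bounded. Write $1+d^*d=c^*c$. The unit vector $e_1c^{-1}+e_2dc^{-1}$ has bounded entries. By injectivity, $h=(c^{-1})^*c^{-1}$ has a strictly positive image in $\mathbb R$. Choose a rational $t>0$ with $\|t-h\|<t/2$. By (1) we get $t/2\preceq h$, and so $c^*c\preceq2/t$. Thus $c$ is bounded, and so is $d$.

Hence $D$ is a dense subring of $\mathbb K$. Suppose $\kappa\in\mathbb K\setminus D$. By Corollary 7.2, the vectors $e_1\pm e_2\kappa$ define two distinct extreme states. Each must be some $u_b$. Both give probability $1$ to $E=e_1e_1^*+e_2e_2^*$, so $b\le E$. Neither gives probability $1$ to an atom, because $\kappa\notin D$. So both equal $u_E$, a contradiction. Therefore $D=\mathbb K$. □

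**Remark 7.4.** Coecke [15] allows any orthocomplementation on the subspace lattice of $\mathbb C^n$. Its involution has a real closed fixed field, by the Artin–Schreier theorem. So the logic is homogeneous, and taking standard parts gives $\mathcal A_{\mathbb R}=\mathbb C$. For $n\ge6$, Corollary 7.2 confirms that the states always form the convex set of density matrices; compare [22]. By Theorem 7.3, the entropic geometry exhausts them only when the ortholattice is isomorphic to the standard one.

**Interpretation.** The rings above are not assumed to carry a topology or to contain the real numbers. Room lets us complete a vector to a unit vector, and the exchange identity shows that the relevant differences of probabilities do not depend on the completion. These differences are then bilinear. Boundedness of probability turns them into functionals on a C\*-algebra, from which the Hilbert space is built. What remains of the measure cannot distinguish equivalent properties, and this remainder is the dimension term.

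**Problem 7.5.** The constants 6 and 11 are not claimed to be optimal. Does a 3-level ancilla suffice for every C\*-algebra?

## References

1. J. F. Aarnes, Quasi-states on C\*-algebras, *Trans. Amer. Math. Soc.* 149 (1970).
2. P. Ara and E. Pardo, Refinement monoids with weak comparability and applications to regular rings and C\*-algebras, *Proc. Amer. Math. Soc.* 124 (1996).
3. U. Bader, T. Gelander and N. Monod, A fixed point theorem for $L^1$ spaces, *Invent. Math.* 189 (2012).
4. S. K. Berberian, *Baer \*-Rings*, Springer, 1972.
5. G. Birkhoff and J. von Neumann, The logic of quantum mechanics, *Ann. of Math.* 37 (1936).
6. B. Blackadar and D. Handelman, Dimension functions and traces on C\*-algebras, *J. Funct. Anal.* 45 (1982).
7. L. G. Brown, Interpolation by projections in C\*-algebras of real rank zero, *J. Operator Theory* 26 (1991).
8. L. G. Brown and G. K. Pedersen, C\*-algebras of real rank zero, *J. Funct. Anal.* 99 (1991).
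9. L. J. Bunce and J. D. M. Wright, The Mackey–Gleason problem, *Bull. Amer. Math. Soc.* 26 (1992).
10. L. J. Bunce and J. D. M. Wright, The quasi-linearity problem for C\*-algebras, *Pacific J. Math.* 172 (1996).
11. P. Busch, Quantum states and generalized observables: a simple proof of Gleason's theorem, *Phys. Rev. Lett.* 91 (2003).
12. C. M. Caves, C. A. Fuchs, K. Manne and J. M. Renes, Gleason-type derivations of the quantum probability rule for generalized measurements, *Found. Phys.* 34 (2004).
13. E. Christensen, Measures on projections and physical states, *Comm. Math. Phys.* 86 (1982).
14. J. Cimprič, A representation theorem for Archimedean quadratic modules on \*-rings, *Canad. Math. Bull.* 52 (2009).
15. B. Coecke, Entropic geometry from logic, arXiv:quant-ph/0212065.
16. G. A. Elliott and D. E. Evans, The structure of the irrational rotation C\*-algebra, *Ann. of Math.* 138 (1993).
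17. V. Fiorentino and S. Weigert, Gleason's theorem for a qubit as part of a composite system, arXiv:2511.15607.
18. A. M. Gleason, Measures on the closed subspaces of a Hilbert space, *J. Math. Mech.* 6 (1957).
19. S. Gudder and D. Strawther, Orthogonally additive and orthogonally increasing functions on vector spaces, *Pacific J. Math.* 58 (1975).
20. U. Haagerup and S. Thorbjørnsen, Random matrices and K-theory for exact C\*-algebras, *Doc. Math.* 4 (1999).
21. J. Hamhalter, Dye's theorem and Gleason's theorem for AW\*-algebras, *J. Math. Anal. Appl.* 422 (2015).
22. E. Hrushovski and I. Pitowsky, Generalizations of Kochen and Specker's theorem and the effectiveness of Gleason's theorem, arXiv:quant-ph/0307139.
23. F. Perera and M. Rørdam, AF-embeddings into C\*-algebras of real rank zero, *J. Funct. Anal.* 217 (2004).
24. F. J. Yeadon, Finitely additive measures on projections in finite W\*-algebras, *Bull. London Math. Soc.* 16 (1984).
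25. S. Zhang, A Riesz decomposition property and ideal structure of multiplier algebras, *J. Operator Theory* 24 (1990).
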